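# Width Alone Cannot Rescue Adam in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinitely wide two-layer networks with smooth activations and a spread out initialisation, gradient flow can only converge to global minima (Chizat and Bach, 2018). Most networks are however trained with Adam, and it has remained open whether this guarantee carries over. We show that it does not. For squared ReLU networks and an open set of inputs, full batch Adam deactivates every positive neuron in finite time and never fits the data, whatever the width. This happens once the step size exceeds a constant multiple of Adam's stabiliser $\varepsilon$. Below a smaller multiple of $\varepsilon$, we prove that a conditional guarantee survives. For tanh networks with both layers trained and Gaussian hidden weights, stochastic Adam with $\varepsilon=0$ fails on two data points at every width, and $\varepsilon>0$ can only help at exponential width or after exponential time. In both models, we give instances on which gradient flow from the same initialisation provably reaches zero loss.

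**Keywords:** Adam, Mean Field Regime, Global Convergence, Training Dynamics

## 1 Introduction

The mean field theory of two-layer networks explains how width can remove the obstacles of a non-convex loss while features are still being learnt (Mei et al., 2018; Chizat and Bach, 2018). Its central theorem, due to Chizat and Bach, states that if the infinite width gradient flow converges from a sufficiently spread out initialisation, then its limit is a global minimum. It covers $2$-homogeneous neurons and, under a boundary condition, bounded activations. Wojtowytsch (2020) treated ReLU networks on regular data distributions and weakened the convergence hypothesis. Petit et al. (2026) extended the theorem to further architectures. All these results rest on one fact: the neurons keep covering every direction, so some of them can always exploit a descent direction.

These theorems concern gradient flow, whereas practice relies largely on Adam (Kingma and Ba, 2015). On non-convex losses, Adam is known to approach stationarity (Défossez et al., 2022; Zhang et al., 2022). Its global convergence has been proved in the kernel regime, where features do not move (Gao, 2026). In the feature learning regime, Yang and Littwin (2023) constructed its infinite width limit over any fixed number of steps. To our knowledge, it was unknown whether this limit shares the global convergence of gradient flow.

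**Contributions.** We answer this question negatively in both regimes of Chizat and Bach (2018).

First, we consider squared ReLU networks. For a class of datasets, full batch Adam deactivates all positive neurons at every width, provided $\varepsilon$ is small compared with the step size (Theorem 1). On a three-point instance, the loss of gradient flow tends to zero, while the predictions of Adam converge to a suboptimal limit (Theorem 2). When the step sizes are instead small compared with $\varepsilon$, we prove a conditional global convergence theorem for Adam (Theorem 3).

Second, we consider tanh networks with both layers trained and hidden weights of full support. No neuron can die in this model. Stochastic Adam with $\varepsilon=0$ nonetheless fails at every width (Theorem 4), including on two-point datasets that gradient flow fits (Theorem 5).

The closest work is that of Boursier and Flammarion (2025), who showed that ReLU networks on finite data can miss the global minimum at every width under gradient flow. We use their technique of emptying a region of parameter space before the residuals have time to change. In their setting, it is the kink of the activation that empties the region. Our models are continuously differentiable, and the optimiser is responsible.

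Known negative results on Adam are of a different kind. The examples of Reddi et al. (2018) exploit a sampling bias, on a problem chosen after the momentum parameters (see Zhang et al., 2022). Our datasets are fixed before these parameters, and Theorem 1 involves no sampling. Wilson et al. (2017) and Zou et al. (2023) separate Adam from gradient descent in test error, with both methods fitting the training set.

## 2 Setting

Given data $(x_i,y_i)_{i\in[n]}$ in $\mathbb R^d\times\mathbb R$, the predictor, residuals and loss of a network of width $m$ are
$$f(x)=\frac1m\sum_{j=1}^m\phi(\theta_j,x),\qquad r_i=y_i-f(x_i),\qquad L=\frac1{2n}\sum_{i=1}^n r_i^2 .$$
We allow $m=\infty$, in which case the average is an expectation over the initial parameter. We study two models.

- **(S)** $\phi=s\langle w,x\rangle_+^2$, where $w$ is trained and the sign $s\in\{-1,1\}$ is fixed. This is the differentiable $2$-homogeneous model of Chizat and Bach (2020). A bias corresponds to a constant input coordinate.
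- **(T)** $\phi=a\tanh(wx)$ with $d=1$, where both $a$ and $w$ are trained.

At step $k$, with batch $B_k\subseteq[n]$, a neuron receives the descent direction
$$g^k=\frac1{|B_k|}\sum_{i\in B_k}r_i^k\,\nabla_\theta\phi(\theta^k,x_i).$$
Gradient flow is $\dot\theta=g$ with the full batch. Adam, with its usual bias correction, acts on each coordinate by
$$\theta^{k+1}=\theta^k+\eta_ku^k,\qquad u^k=\frac{\mu^k}{\nu^k+\varepsilon},\qquad \mu^k=\sum_{l=0}^kp_{k,l}\,g^l,\qquad \nu^k=\Big(\sum_{l=0}^kq_{k,l}\,(g^l)^2\Big)^{1/2}.$$
Here $p_{k,l}\propto\beta_1^{k-l}$ and $q_{k,l}\propto\beta_2^{k-l}$ each sum to one over $l$, and $0/0=0$. We assume $0\le\beta_1\le\beta_2<1$, which includes the usual defaults as well as sign descent.

The vector $g^k$ is $-m$ times the gradient of the batch loss. The stabiliser applied to the raw gradient is therefore $\varepsilon/m$, the scaling under which Adam stays adaptive at infinite width (Yang and Littwin, 2023). Everett et al. (2024) also propose removing it altogether.

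**Initialisation.** Neurons are drawn independently, at a scale $\lambda>0$ that does not depend on $m$. In model (S), $s$ is a uniform sign and $w^0$ is uniform on $[-\lambda,\lambda]^d$, independently of $s$. In model (T), $a^0=0$ and $w^0\sim\mathcal N(0,\lambda^2)$. These laws satisfy the support conditions in Theorems 3.3 and 3.5 of Chizat and Bach (2018), respectively.

### 2.1 Notations

We write $\mathbb E$ for the average over neurons and $t_k=\sum_{l<k}\eta_l$ for the elapsed time. Inequalities between vectors are coordinatewise. In model (S), we set
$$Z(w)=\max_{i}\langle w,x_i\rangle_+,\qquad V_r(w)=\frac1n\sum_i r_i\langle w,x_i\rangle_+^2 ,$$
so that the full batch direction is $g=s\nabla V_r(w)$. Complete proofs are in the appendix.

## 3 Neuron Extinction Phenomenon

This section concerns model (S) with full batches. We consider data in which the negative class dominates the positive one.

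**Assumption 1.** *All coordinates of all inputs are positive. The labels lie in $\{-1,1\}$, and $n_+\ge1$ of them equal $1$. For some $\vartheta\in(0,1)$ and all $w\in\mathbb R^d$,*
$$\sum_{i:\,y_i=1}\langle w,x_i\rangle_+\,x_i\ \le\ \vartheta\sum_{i:\,y_i=-1}\langle w,x_i\rangle_+\,x_i .$$

By subadditivity of the positive part, the following condition is sufficient. Each input of the positive class is a nonnegative combination $x_i=\sum_lc_{il}x_l$ of inputs of the negative class, and $\sum_ic_{il}x_i<x_l$ for every $l$. This describes a rare class surrounded by a frequent one. A small example is
$$x_1=(2,4),\quad x_2=(3,3),\quad x_3=(4,2),\qquad y=(-1,1,-1),\tag{1}$$
and the condition persists under small perturbations of these inputs. When no two inputs are collinear, the functions $w\mapsto\langle w,x_i\rangle_+^2$ are linearly independent, so a finite network attains zero loss.

**Theorem 1.** *Under Assumption 1, there exist $\lambda_0,T_0,c_0>0$, depending only on the data, such that for all $\beta_1\le\beta_2$ there is $\eta_*>0$ with the following property. Let*
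$$0<\eta\le\eta_*,\qquad 0\le\varepsilon\le c_0\eta,\qquad K=\lfloor T_0/\eta\rfloor .$$
*Run Adam with $\eta_k=\eta$ for $k<K$ and arbitrary step sizes afterwards. For every $m\in\mathbb N\cup\{\infty\}$ and every initialisation with all $\|w_j^0\|_\infty\le\lambda_0$:*

1. *$|f^k(x_i)|\le1/4$ for all $i$ and all $k\le K$;*
2. *every neuron with $s=1$ satisfies $Z(w^k)=0$ for all $k\ge K$.*

*In particular, for all $k\ge K$, we have $f^k(x_i)\le0$ for every $i$, and $L^k\ge n_+/(2n)$.*

The statement is deterministic and no threshold depends on $m$. The scale $\lambda_0$ does not depend on the hyperparameters of Adam either.

**Remark 1.** With $w_j^0\sim\mathcal N(0,\lambda^2I_d)$, the theorem applies with probability at least $1-2md\,e^{-\lambda_0^2/(2\lambda^2)}$. Success then requires a width exponential in $1/\lambda^2$.

**Sketch of proof.** While the predictions are small, every coordinate of $g$ is comparable to $-Z(w)$ for a positive neuron. Under gradient flow, $Z$ would therefore only decay exponentially. Adam divides by the recent size of $g$, so $Z$ falls at constant speed until it is of order $\eta$, and then drops to zero. This takes time $O(\lambda_0)$, too little for the negative neurons to change the residuals much. The remaining momentum only pushes the neuron further into the inactive cone.

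The next result shows that the optimiser causes this failure. It also shows that assuming convergence of the predictions does not repair it.

**Theorem 2.** *Consider the data (1) and $m=\infty$.*

1. *For every $\lambda>0$, gradient flow satisfies $L\to0$.*
2. *Under the conditions of Theorem 1, if $\sum_k\eta_k^2<\infty$, the predictions $(f^k(x_i))_{i}$ of Adam converge, and $\lim_kL^k\ge1/6$.*

The second point allows $\sum_k\eta_k=\infty$. As for the first, finite width gradient flow converges to its infinite width limit on bounded time intervals (Chizat and Bach, 2018, Theorem 2.6). It thus reaches any prescribed positive loss with probability tending to one as $m\to\infty$.

Theorem 1 needs steps that are large compared with $\varepsilon$. In the opposite regime, a guarantee holds for all datasets.

**Theorem 3.** *Consider any data, any $\lambda>0$ and $m=\infty$. For every $R>0$, there is $c_R>0$, depending only on $R$, $\beta_2$ and the data, such that the following holds for every $\varepsilon>0$. Suppose that*
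$$\eta_k\le c_R\,\varepsilon,\qquad \eta_k\to0,\qquad \textstyle\sum_k\eta_k=\infty .$$
*If all weights of Adam stay in the ball of radius $R$ and its predictions on the data converge, then their limit minimises $L$ over all networks.*

## 4 Failure Without Dead Neurons

Theorem 1 uses an inactive region, fixed output signs and a bounded initialisation. Model (T) has none of these features. We train it with batches of size one, where each epoch of $n$ steps visits every point once, in an arbitrary order.

**Assumption 2.** *The inputs satisfy $0<x_1<\dots<x_n$. The labels are $y_i=Y\bar y_i$, where $\bar y_1=1$, all $\bar y_i\in(0,1]$, and $\bar y_{\min}:=\min_i\bar y_i<1$.*

The scale $Y$ will be a large constant. It can be moved from the labels to the inputs by dividing $a,w,\eta_k$ and $\varepsilon$ by $Y$.

**Theorem 4.** *Under Assumption 2, there is $Y_0$, depending only on $(x_i,\bar y_i)_i$, such that for all $Y\ge Y_0$ and $1/2\le\beta_1\le\beta_2<1$, there is $c_*>0$ with the following property. Take any step sizes $0<\eta_k\le\eta\le c_*$ and any width $m\in\mathbb N\cup\{\infty\}$. Then*
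$$a_j^kw_j^k\ge0\ \text{ for every neuron},\qquad\text{and hence}\qquad L^k\ge\frac{Y^2(1-\bar y_{\min})^2}{4n},$$
*in each of the following cases:*

1. *for all $k$, if $\varepsilon=0$ and all $w_j^0\neq0$;*
2. *for all $k$ with $t_k\le e^{c_*/\varepsilon}$, if $0<\varepsilon\le c_*$ and all $|w_j^0|\ge e^{-c_*/(\eta+\varepsilon)}$.*

Under the Gaussian initialisation, the first condition holds almost surely. The second holds with probability at least $1-\frac m\lambda e^{-c_*/(\eta+\varepsilon)}$. A positive stabiliser can therefore only help at exponential width or after exponential time. Gradient flow has no such difficulty.

**Theorem 5.** *Let $(x_1,x_2)=(1,2)$, $y_1>y_2>0$, $\lambda>0$ and $m=\infty$. Gradient flow in model (T) satisfies $L\to0$.*

### 4.1 Sketch of Proof

Fitting these labels requires a neuron with $aw<0$, since otherwise $f$ is nondecreasing. Gradient flow always keeps some neurons near the origin, from where they can take this role. Adam loses them in three phases.

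1. Near the origin the gradients are tiny, but their normalised size is not. For $\varepsilon=0$, every neuron leaves the origin at a speed bounded below.
2. While all residuals are positive, $|a|$ and $|w|$ grow linearly, until every neuron is saturated on all the data.
3. The smallest input then dominates the gradient in $w$ and keeps pushing $|w|$ outwards. All output weights receive the same updates up to a summable error, so none of them changes sign.

## 5 Discussion

**Role of the normalisation.** Normalised gradient flows can reach equilibria in finite time (Cortés, 2006), and Adam with small steps behaves like sign descent (Ma et al., 2022). Our results show what this costs in a wide network. The neurons with the smallest gradients form the reserve on which global convergence relies, and Adam moves them as fast as all the others. Mehta et al. (2019) observed a related effect empirically: in regularised convolutional networks, Adam deactivates more filters than SGD does.

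**Role of the stabiliser.** A very small neuron follows momentum gradient descent with step size $\eta/\varepsilon$. Theorems 1 and 3 concern the two sides of this ratio. The default values $\eta=10^{-3}$ and $\varepsilon=10^{-8}$ make it very large.

**Generality of the results.** Theorems 1 and 4 rule out a general guarantee, but they do not say that Adam fails on typical data. Theorem 1 fixes the output signs, and Theorem 4 uses scalar inputs without bias. Theorem 3 is conditional, like its gradient flow counterparts, and it also assumes bounded weights. Its constant is not matched with that of Theorem 1.

## 6 Conclusion

The global convergence of wide two-layer networks depends on the optimiser. In both classical mean field settings, there are problems that gradient flow solves and on which Adam fails at every width. A general global convergence theory for Adam in this regime must therefore restrict the data, rely on the stabiliser, or supply fresh neurons.

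# Appendix

## A Elementary Properties of Adam

**Lemma 1.** *Let $U=(1-\beta_2)^{-1/2}$. Every coordinate of $u^k$ is at most $U$ in absolute value. Moreover, for $\pi\in\{p,q\}$, $N\in\mathbb N$ and $0\le\zeta\le(1-\beta_2)/4$,*
$$\sum_{l\le k-N}\pi_{k,l}\le\beta_2^N,\qquad\sum_l\pi_{k,l}(k-l)\le U^2,\qquad\sum_l\pi_{k,l}e^{\zeta(k-l)}\le2 .$$

*Proof.* We have $p_{k,l}\le\beta_2^{k-l}\le U^2q_{k,l}$. Jensen's inequality then gives $(\mu^k)^2\le U^2(\nu^k)^2$.

Under either family of weights, the lag $k-l$ is a truncated geometric variable. It is stochastically dominated by a variable $J$ with $\mathbb P(J\ge N)=\beta_2^N$. The mean of $J$ is at most $U^2$, and the mean of $e^{\zeta J}$ is $(1-\beta_2)/(1-\beta_2e^\zeta)\le2$. ∎

## B Proof of Theorem 1

Let $\delta=(1-\vartheta)/4$, let $x_{\min}$ be the smallest input coordinate, and let $X=\max_i\|x_i\|_1$. Write $Z^k=Z(w^k)$. Let $k^*$ be the first step at which $\max_i|f^k(x_i)|>\delta$.

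For $k<k^*$, we have $r_i^ky_i\in[1-\delta,1+\delta]$. Assumption 1 gives
$$-\nabla V_{r^k}(w)\ \ge\ \frac2n\big(1-\delta-\vartheta(1+\delta)\big)\sum_{y_i=-1}\langle w,x_i\rangle_+x_i\ \ge\ \frac{1-\vartheta}{2n}\sum_{i=1}^n\langle w,x_i\rangle_+x_i .$$
There are thus $c_1>0$ and $C_1\ge1$, depending only on the data, such that
$$\text{every coordinate of }-s\,g^k\text{ lies in }[c_1Z^k,\,C_1Z^k]\qquad(k<k^*).\tag{2}$$
Since the inputs are positive, up to step $k^*$ the sequence $Z^k$ is nonincreasing if $s=1$ and nondecreasing if $s=-1$.

### B.1 The Predictions Remain Small

Take a neuron with $s=-1$ and $k<\min(k^*,K)$. Each step changes $Z$ by at most $XU\eta$. By (2), Jensen's inequality and Lemma 1, coordinatewise,
$$0\le\mu^k\le C_1Z^k,\qquad \nu^k\ge c_1\sum_lq_{k,l}Z^l\ge c_1\big(Z^k-XU^3\eta\big).$$
Hence $u^k\le2C_1/c_1$ whenever $Z^k\ge2XU^3\eta$. For all $k\le\min(k^*,K)$, it follows that
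$$Z^k\le\max\big(X\lambda_0,\,3XU^3\eta\big)+\frac{2XC_1}{c_1}T_0 .$$
The same bound is immediate for $s=1$.

Choose $T_0$ so that the last term equals $\sqrt\delta/2$. Then take $\lambda_0$ and $\eta_*$ small enough for the maximum to be at most $\sqrt\delta/2$. We obtain $|f^k(x_i)|\le\mathbb E(Z^k)^2\le\delta$ for all $k\le\min(k^*,K)$. Therefore $k^*>K$, which proves the first point.

### B.2 The Positive Neurons Die

Take a neuron with $s=1$ and set $N=\lceil4U^2\ln(1/\eta)\rceil$, so that $\beta_2^N\le\eta^4$. For $N\le k<K$, monotonicity of $Z$, the bound $Z\le1$ and (2) give
$$-\mu^k\ge c_1Z^k,\qquad\nu^k\le C_1\big(Z^{k-N}+\eta^2\big).$$
With $c_2=x_{\min}c_1/C_1$, this yields
$$Z^{k+1}\le Z^k\Big(1-\frac{c_2\eta}{Z^{k-N}+\eta^2+\varepsilon}\Big)_+ .$$
Take $c_0=c_2/4$ and $\eta_*\le c_2/4$, so that $\eta^2+\varepsilon\le c_2\eta/2$. Suppose that $Z^k\le z$. As long as step $K$ is not passed, there are two cases.

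- If $z>c_2\eta/2$, every step from $k+N$ on multiplies $Z$ by at most $1-c_2\eta/(2z)$. So $Z\le z/2$ within $N+1+2z/(c_2\eta)$ steps.
- If $z\le c_2\eta/2$, then $Z^{k+N+1}=0$.

Start from $z=X\lambda_0$ and sum over the halvings. The number of steps until $Z=0$ is at most
$$\frac{4X\lambda_0}{c_2\eta}+O\big(N\ln(1/\eta)\big).$$
This is less than $K$ if $4X\lambda_0/c_2\le T_0/2$ and $\eta_*$ is small enough.

At that step, all past directions of the neuron are nonpositive. Whenever $Z=0$, its new direction is zero, whatever the residuals. By induction, $u^k\le0$ and $Z^k=0$ at all later steps, for any step sizes. Only negative neurons then contribute to $f^k(x_i)$, so $r_i^k\ge1$ whenever $y_i=1$. ∎

## C Proof of Theorem 2

Exchanging the two coordinates preserves the data, the initial law and both algorithms. Hence $r_1=r_3$ at all times. In this plane of residuals, let $\mathcal D$ be the union of three lines defined by $r_1r_2(2r_1+r_2)=0$.

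### C.1 Additional Lemmas

**Lemma 2.** *For $r$ in a compact subset of the plane disjoint from $\mathcal D$, we have $\|\nabla V_r(w)\|\ge cZ(w)$ for all $w$, where $c>0$ depends only on that subset.*

*Proof.* Let $I=\{i:\langle w,x_i\rangle>0\}$. Then $\nabla V_r(w)=\frac2nM_Iw$, with $M_I=\sum_{i\in I}r_ix_ix_i^\top$. The claim is clear if $|I|\le1$. If $I=\{i,j\}$, then $\det M_I$ is a nonzero multiple of $r_ir_j$. If $|I|=3$, then $\det M_I=72\,r_1(2r_1+r_2)$. In the last two cases, $M_I$ is therefore uniformly invertible. ∎

The same formula shows, for any data, that each critical value of $V_r$ on the unit sphere is an eigenvalue of some $M_I/n$. There are thus finitely many critical values.

**Lemma 3.** *Consider a path of residuals that is continuous or has vanishing increments. If $L$ converges along it, and it has finite length inside every compact set disjoint from $\mathcal D$, then it converges.*

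*Proof.* Its limit set is connected and lies in a level set of $L$, which meets $\mathcal D$ in finitely many points. If the limit set is not a singleton, it contains a point outside $\mathcal D$. The path then crosses a small annulus around this point infinitely often, which contradicts the finite length. ∎

### C.2 Gradient Flow

Along the flow, $\dot L=-\mathbb E\|\nabla V_r\|^2$ and $\|\dot r\|\le C\,\mathbb E[Z\|\nabla V_r\|]$. By Lemma 2, $\|\dot r\|\le C|\dot L|$ on each compact set disjoint from $\mathcal D$. Lemma 3 gives $r\to r^\infty$.

We conclude with the escape argument of Chizat and Bach (2018), in the form used by Wojtowytsch (2020). Suppose that $r^\infty\ne0$. By linear independence, $V=sV_{r^\infty}$ has a positive maximum on the unit circle for some sign $s$. Choose a regular value $\gamma>0$ below this maximum.

The potentials $V_r$ converge in $C^1$ on the circle. After some time $t_0$, the cone $\{V(w)>\gamma\|w\|^2\}$ is therefore invariant for neurons of sign $s$, and these satisfy $\frac{d}{dt}\|w\|^2\ge2\gamma\|w\|^2$ inside it. The flow map at time $t_0$ is a positively homogeneous homeomorphism, so the cone has positive mass at that time. Hence $\mathbb E\|w\|^2$ grows exponentially.

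However, $\frac d{dt}\mathbb E\|w\|^2=\frac4n\sum_ir_if(x_i)$ is bounded. This contradiction gives $r^\infty=0$.

### C.3 Adam

Here constants may depend on all hyperparameters, but not on $k$. Set $\ell_k=1+\max_{l\le k}L^l$. Up to step $K$ we have $Z\le1$, and afterwards only negative neurons are active. Thus
$$\mathbb E(Z^k)^2\le1+\sum_i|f^k(x_i)|\le C\sqrt{\ell_k}.$$
Each step moves $w$ by $O(\eta_k)$, so
$$\|r^{k+1}-r^k\|\le C\eta_k\,\mathbb E[Z^k\|u^k\|]+C\eta_k^2.\tag{3}$$
Consequently, $\mathbb E\|g^{l+1}-g^l\|\le C\eta_l\sqrt{\ell_k}$ for $l<k$.

Let $\Delta^k=\|\mu^k-g^k\|+\|\nu^k-|g^k|\|$ and $\bar\eta_k=\sum_{l\le k}\beta_2^{(k-l)/2}\eta_l$. Telescoping, Minkowski's inequality and Lemma 1 give
$$\mathbb E\Delta^k\le C\sum_{l<k}\beta_2^{(k-l)/2}\,\mathbb E\|g^{l+1}-g^l\|\le C\bar\eta_k\sqrt{\ell_k}.$$
By Young's convolution inequality, $\sum_k\eta_k\bar\eta_k<\infty$.

In each coordinate, $(|g^k|+\varepsilon)u^k=g^k+O(\Delta^k)$, because $u^k$ is bounded. With $D^k=\|g^k\|_\infty^2/(\|g^k\|_\infty+\varepsilon)$, we obtain
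$$\langle g^k,u^k\rangle\ge D^k-C\Delta^k,\qquad\|g^k\|\,\|u^k\|\le C(D^k+\Delta^k).\tag{4}$$
For the second bound, use $\|u^k\|\le C$ if $\|g^k\|_\infty\ge\varepsilon$, and $\|u^k\|\le(\|g^k\|+\Delta^k)/\varepsilon$ otherwise.

A second order expansion of the loss now gives
$$L^{k+1}\le L^k-\eta_k\mathbb ED^k+C\eta_k\bar\eta_k\sqrt{\ell_k}.$$
Summing yields $\ell_{k}\le C+C\sqrt{\ell_k}$, so $\ell_k$ is bounded. It follows that $L^k$ converges and that $\sum_k\eta_k\mathbb ED^k<\infty$.

By (3), the increments of $r^k$ vanish. On a compact set disjoint from $\mathcal D$, Lemma 2 together with (3) and (4) bounds them by $C\eta_k(\mathbb ED^k+\bar\eta_k)$, which is summable. Lemma 3 shows that $r^k$ converges. Theorem 1 gives the lower bound $1/6$. ∎

## D Proof of Theorem 3

The residuals are bounded in terms of $R$ and the data. Let $\Lambda$ be a resulting Lipschitz constant for all $\nabla V_{r^k}$. Set $\zeta=(1-\beta_2)/16$ and $c_R=\zeta/(2\Lambda)$.

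**All directions remain covered.** We claim that every neuron satisfies
$$\|\mu^k\|,\ \|\nu^k\|\le2\Lambda\|w^k\|,\qquad\|w^{k+1}-w^k\|\le\frac{2\Lambda\eta_k}\varepsilon\|w^k\|\le\zeta\|w^k\|.\tag{5}$$
If this holds before step $k$, then $\|g^l\|\le\Lambda e^{2\zeta(k-l)}\|w^k\|$ for $l\le k$. Lemma 1 then gives (5) at step $k$.

Since $\varepsilon>0$, the map $w^0\mapsto w^k$ is continuous for each sign. By (5), the segments $[w^l,w^{l+1}]$ avoid the origin when $w^0\ne0$. On any small sphere centred at the origin, $w^0\mapsto w^k/\|w^k\|$ is thus homotopic to the radial projection, and hence surjective. At every step, each direction is therefore occupied by arbitrarily small neurons of either sign.

**Escape from a suboptimal limit.** Suppose that the limit is not optimal. Then $r^\infty$ is not orthogonal to all feature vectors. So $V=sV_{r^\infty}$ has a positive maximum on the unit sphere for some sign $s$. Choose a regular value $\gamma>0$ below this maximum (see Appendix C.1), and put $h(w)=V(w)/\|w\|^2$. From now on, constants may depend on $\varepsilon$ and $V$.

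Consider neurons of sign $s$. At any fixed lag $k-l$, we have $g^l=\nabla V(w^k)+o(\|w^k\|)$ as $k\to\infty$, uniformly over neurons, because $\eta_k\to0$ and $r^k\to r^\infty$. Lemma 1 controls the large lags. Therefore
$$u^k=A^k\big(\nabla V(w^k)+o(\|w^k\|)\big),$$
where $A^k$ is diagonal with entries between $1/(2\Lambda\|w^k\|+\varepsilon)$ and $1/\varepsilon$. Writing $\nabla_S$ for the spherical gradient, we get
$$h(w^{k+1})-h(w^k)=\frac{\eta_k}\varepsilon\Big(\big\|\nabla_SV(w^k/\|w^k\|)\big\|^2+O(\|w^k\|)+o(1)\Big).$$
Since $\gamma$ is regular, there is $\rho\in(0,R)$ such that, for large $k$, the conditions $h(w^k)>\gamma$ and $\|w^k\|\le\rho$ imply $h(w^{k+1})>\gamma$.

Euler's identity gives $\|\nabla V(w)\|\ge2h(w)\|w\|$. For some $c>0$ and all large $k$, we thus also have
$$h(w^k)\ge\gamma\rho^2/R^2\quad\Longrightarrow\quad V(w^{k+1})\ge(1+c\eta_k)V(w^k).\tag{6}$$

At a large step, pick a neuron with $h>\gamma$ and $0<\|w\|<\rho$. It satisfies $h>\gamma$ up to and including the first step at which $\|w\|>\rho$. If that step occurs, then $V\ge\gamma\rho^2$ there. By (6) and $\|w\|\le R$, this inequality persists.

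In all cases (6) applies at every later step. Since $\sum_k\eta_k=\infty$, we get $V(w^k)\to\infty$, which contradicts $\|w^k\|\le R$. ∎

## E Proof of Theorem 4

Replacing $(a,w)$ by $(-a,-w)$ preserves the output of a neuron and commutes with Adam. We may thus assume that all $w_j^0>0$.

It suffices to prove that $a\ge0$ and $w>0$ throughout. Indeed, $f$ is then nondecreasing, so $r_1-r_i\ge Y(1-\bar y_{\min})$ for an index $i$ of smallest label. This gives the bound on the loss.

Constants $c,C$ depend only on $(x_i,\bar y_i)_i$, while $\Gamma$ may also depend on $Y,\beta_1,\beta_2$. All of them may change from line to line. We first take $Y$ large, and then $c_*$ small. Write $y_{\min}=Y\bar y_{\min}$, and let $u_a,u_w$ be the two coordinates of $u$. If the schedule has too little total time to complete a phase, the argument stops within that phase.

### E.1 Phase 1

Let $\tau=1/U$, and let $k_1$ be the last step with $t_k\le\tau$. Up to $k_1$, every coordinate moves by at most $1$, so $r_i\ge y_{\min}/2$. All directions are then nonnegative, and $a,w$ are nondecreasing.

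The direction of $a$ is within constant factors of the nondecreasing quantity $Y\min(w,1)$. Hence $\mu^k\ge(1-\beta_1)g^k$ and $\nu^k\le Cg^k$. If $w^0\le1$, the same argument applies to the direction of $w$, which is within constant factors of $Ya$. Therefore
$$u_a\ge\Gamma^{-1}\min(1,w/\varepsilon),\qquad u_w\ge\Gamma^{-1}\min(1,a/\varepsilon)\quad\text{if }w^0\le1,$$
where $z/0=\infty$ for $z>0$.

Consider a neuron with $w^0\le1$. If $\varepsilon=0$, both speeds are at least $1/\Gamma$ after the first step.

If $\varepsilon>0$, then as long as $a+w<2\varepsilon$, each step multiplies $a+w$ by at least
$$1+\frac{\eta_k}{\Gamma\varepsilon}\ \ge\ \exp\Big(\frac{\eta_k}{\Gamma\varepsilon+\eta}\Big).$$
So $a+w$ reaches $2\varepsilon$ within time $\Gamma(\varepsilon+\eta)\ln(1/w^0)+\eta\le\Gamma c_*\le\tau/4$. One coordinate is then at least $\varepsilon$, and the other reaches $\varepsilon$ within a further time $\Gamma\varepsilon+\eta\le\tau/4$. From then on, both speeds are at least $1/\Gamma$.

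If $w^0>1$, then $u_a\ge1/\Gamma$ from the start. In all cases, there is $b>0$, independent of $c_*$ and of the neuron, such that
$$b\le a^{k_1}\le1,\qquad w^{k_1}\ge b .$$

### E.2 Freezing the Gradients

Let $i_l$ be the index visited at step $l$. For a given neuron, let $G_i(l)$ denote one of the three families
$$r_i^l,\qquad r_i^l\tanh(x_iw^l),\qquad r_i^la^lx_i\operatorname{sech}^2(x_iw^l).$$
Let $\mu^k,\nu^k$ be Adam's averages of the sequence $G_{i_l}(l)$. The last two families produce $u_a$ and $u_w$. The first produces an update $u_*$ that does not depend on the neuron.

**Lemma 4.** *Let $k\ge k_1$. Suppose that all neurons satisfy $0\le a\le2Y$ and $w>0$ up to step $k$, and that $r_1^k\ge1$ and $a^k,w^k\ge b$. Put $M=\max_i|G_i(k)|$ and $p_0=1/(2n4^n)$. Then there are $P_i\ge p_0$, summing to one, such that*
$$\Big|\mu^k-\sum_iP_iG_i(k)\Big|\le\Gamma\eta M,\qquad cM\le\nu^k\le2M .$$

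*Proof.* For small $\eta$, we have $k_1\ge n$. Split $\{0,\dots,k\}$ into epochs, and attach any incomplete last epoch to the previous one. Each block has fewer than $2n$ steps and contains every index. Since $\beta_1,\beta_2\ge1/2$, the weights within a block differ by a factor at most $4^n$. Each index thus has total weight at least $p_0$, under both $p$ and $q$.

One step changes $a$, $w$ and $r$ by at most $\Gamma\eta$. For the first two families, $M\ge1/\Gamma$. For the third, $M\ge\operatorname{sech}^2(x_iw^k)/\Gamma$ for every $i$, and $\ln\operatorname{sech}^2$ is $2$-Lipschitz. In all three cases,
$$|G_i(l)-G_i(k)|\le\Gamma M\eta\,(k-l)\,e^{\Gamma\eta(k-l)}.$$
By Lemma 1 and Minkowski's inequality, replacing $G_{i_l}(l)$ by $G_{i_l}(k)$ changes $\mu^k$ and $\nu^k$ by at most $\Gamma\eta M$. Both claims follow. ∎

### E.3 Phase 2

After $k_1$, and as long as all output weights are at most $y_{\min}/2$, all residuals are at least $y_{\min}/2$. All $G_i(k)$ are then positive. By Lemma 4, each update lies between $cM/(M+\varepsilon)$ and $CM/(M+\varepsilon)$.

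For $a$, we have $M\ge1/\Gamma\ge\varepsilon$, so $c\le u_a\le C$. The same bounds hold for $u_w$ while $w\le Y$.

Let $k_2$ be the first step with $t_k\ge c'Y$, where $c'$ is a small constant depending only on $(x_i,\bar y_i)_i$. Every neuron then satisfies
$$cY\le a^{k_2}\le y_{\min}/4,\qquad w^{k_2}\ge cY .$$

### E.4 Phase 3

Define
$$A^k=\mathbb Ea^{k_2}+\sum_{l=k_2}^{k-1}\eta_lu_*^l,\qquad c_3=p_0(1-\bar y_{\min})/2 .$$
We prove the following by induction on $k\ge k_2$, for all neurons simultaneously:

- **(H1)** $w$ is nondecreasing up to step $k$;
- **(H2)** $A^{k_2}\le A^k\le(1-c_3)Y+1$;
- **(H3)** $|(a^k-a^{k_2})-(A^k-A^{k_2})|\le1$.

Assume these properties up to step $k$. For large $Y$, they imply
$$1\le a^k\le2Y,\qquad|f^k(x_i)-A^k|\le1+4Ye^{-cY}\le2,\qquad r_1^k\ge c_3Y/2 .$$
In particular, Lemma 4 applies.

**Proof of (H2).** If $A^k\le y_{\min}/2$, all residuals are at least $y_{\min}/2-2$, so $u_*^k>0$. If $A^k\ge(1-c_3)Y$, then
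$$\sum_iP_ir_i^k\le(1-2c_3)Y-A^k+2\le2-c_3Y,$$
so $u_*^k<0$. Since each step is at most $1$ and $A^{k_2}\le y_{\min}/4$, (H2) holds at step $k+1$.

**Proof of (H1).** For the third family and $i\ge2$,
$$|G_i(k)|\le Ce^{-2(x_2-x_1)w^k}G_1(k)\le p_0G_1(k)/4 .$$
Hence $M=G_1(k)>0$. Writing $e_k=e^{-2x_1w^k}$, Lemma 4 gives
$$c\,\frac M{M+\varepsilon}\le u_w^k\le C\frac M{M+\varepsilon},\qquad e_k\le M\le\Gamma e_k.\tag{7}$$
This proves (H1) at step $k+1$.

**Proof of (H3).** At step $l\le k$, the first two families differ by at most $CYe_l\le CYe_ke^{\Gamma\eta(k-l)}$. By Lemma 1, their averages $\mu^k$ and $\nu^k$ differ by at most $CYe_k$. Both families have $|\mu^k|\le CY$ and $\nu^k\ge cY$. Therefore
$$|u_a^k-u_*^k|\le Ce_k .$$

The lower bounds in (7) give $\eta_le_l\le C(e_l+\varepsilon)(w^{l+1}-w^l)$ for $k_2\le l\le k$. Comparing the sum with an integral,
$$\sum_{l=k_2}^k\eta_l|u_a^l-u_*^l|\le Ce^{-cY}+C\varepsilon\,(w^{k+1}-w^{k_2}).$$
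The first term is at most $1/2$ for large $Y$. This settles the case $\varepsilon=0$.

If $\varepsilon>0$, the upper bounds in (7) give $1/e_{l+1}-1/e_l\le\Gamma\eta_l/\varepsilon$. Hence $w^{k+1}-w^{k_2}\le C\ln(1+\Gamma t_{k+1}/\varepsilon)$. When $t_{k+1}\le e^{c_*/\varepsilon}$, the second term is at most $Cc_*+C\varepsilon\ln(2\Gamma/\varepsilon)$, which is below $1/2$ for small $c_*$. This proves (H3) and closes the induction. ∎

## F Proof of Theorem 5

Rescale time by a factor $2$. Let $\varphi(w)=(\tanh w,\tanh2w)$ and $\psi_t(w)=\langle r(t),\varphi(w)\rangle$. The flow reads
$$\dot a=\psi(w),\qquad\dot w=a\psi'(w),\qquad\dot r=-Qr,\qquad Q=\mathbb E\big[\varphi\varphi^\top+a^2\varphi'\varphi'^\top\big].$$
On bounded time intervals, neurons depend continuously on $w^0$ and move by a uniformly bounded amount. In particular, all entries of $Q$ are positive.

Since $\frac d{dt}\|r\|^2=-2\mathbb E[\psi^2+a^2\psi'^2]$, almost every neuron satisfies
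$$\int_0^\infty\big(\psi(w)^2+a^2\psi'(w)^2\big)\,dt<\infty.\tag{8}$$
Suppose that $\|r(t)\|\ge\rho>0$ for all $t$. We show that (8) then fails for an open set of $w^0$, which is a contradiction.

### F.1 Signs of the Residuals

While $r_1,r_2>0$, neurons with $w^0>0$ have increasing $a$ and $w$. By oddness, $f(1)\le f(2)$, so $r_1-r_2\ge y_1-y_2>0$. This regime cannot last forever, since $\psi(w)\ge\rho\tanh w^0$ would contradict (8). So $r_2$ vanishes at some time when $r_1>0$.

Because $Q_{12}>0$, the quadrant $\{r_1>0>r_2\}$ is then entered and never left. We only consider these later times from now on.

Let $\sigma=\psi'(0)=r_1+2r_2$, so that
$$\psi(w)=\sigma\tanh w+|r_2|\,(2\tanh w-\tanh2w).\tag{9}$$
When $\sigma=0$, the function $\psi$ is odd and increasing. Both entries of $Qr=\mathbb E[\varphi\psi+a^2\varphi'\psi']$ are then positive, so $\dot\sigma<0$. The sign of $\sigma$ is therefore eventually constant.

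### F.2 Neurons Near the Origin

**Lemma 5.** *For every $\delta>0$, the set $\{t:\sigma(t)\le-\delta\}$ has finite Lebesgue measure.*

*Proof.* Let $S(t)=\int_0^t\sigma$. The claim is clear unless $\sigma$ is eventually negative and $S\to-\infty$, so assume both. Fix a time $t'$ after which $\sigma<0$, with $S(t')<-1$. Linearising at the origin gives
$$(a,w)(t')=w^0\big(\sinh S(t'),\,\cosh S(t')\big)+o(w^0).$$
Let $J=a^2-\frac18\sinh^2(2w)$. Since $\tanh^21>1/2$, every neuron with small enough $w^0>0$ lies at time $t'$ in
$$\mathcal R=\{a<0<w,\ J>0\}.$$

Write $\kappa=-r_2/r_1>1/2$ and $z=\tanh w$. Then
$$\psi=r_1\tanh(2w)\Big[\frac{1+z^2}2-\kappa\Big],\qquad\psi'=2r_1\operatorname{sech}^2(2w)\Big[\frac{(1+z^2)^2}{2(1-z^2)}-\kappa\Big].\tag{10}$$
In $\mathcal R$, it follows that
$$\dot J=|a|\,r_1\tanh(2w)\Big[\kappa+\frac{(1+z^2)^2}{2(1-z^2)}-1-z^2\Big]\ge0 .$$
At $w=0$ with $a<0$, we have $\dot w=a\sigma>0$. So these neurons stay in $\mathcal R$. Each of them satisfies
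$$a^2\ge J(t')+\tfrac18\sinh^2(2w)\ge c\cosh^2(2w)$$
for some $c>0$ depending on the neuron.

The function $(w,r)\mapsto\psi^2+\cosh^2(2w)\psi'^2$ extends continuously to $w\in[0,\infty]$, with value $(r_1+r_2)^2+4r_1^2$ at infinity. The two brackets in (10) differ when $w>0$. Hence, for $r\ne0$, this function only vanishes when $w=0$ and $\sigma=0$.

By compactness, it is bounded below by a positive constant when $\rho\le\|r\|\le\|y\|$ and $\sigma\le-\delta$. Applying (8) to one of these neurons proves the lemma. ∎

### F.3 Neurons Far From the Origin

Take $\delta=\rho/12$. For $w\ge1$, both $\tanh w$ and $2\tanh w-\tanh2w$ exceed $1/2$. Moreover, $\rho\le r_1+|r_2|\le3(\sigma_++|r_2|)$. By (9),
$$\psi_t(w)\ge\rho/12\qquad\text{for all }w\ge1,\text{ whenever }\sigma(t)>-\delta .$$
By Lemma 5, this holds outside a set of times $E$ of finite measure.

Let $D=|E|\sup_{t,w}|\psi_t(w)|$ and $B(t)=\int_0^t(r_1+r_2)$. Letting $w\to\infty$ above shows that $B(t)\to\infty$. Fix a large time $t''$ with $B(t'')>D+1$. As $w^0\to\infty$, we have $a(t'')\to B(t'')$ and $w(t'')\to\infty$.

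Consider any neuron with large enough $w^0$. After $t''$, and as long as $a>0$ and $w\ge1$, we have $a(t)\ge a(t'')-D>0$ and
$$\frac d{dt}\big(a^2-\sinh^2w\big)=2ar_2\tanh(2w)\big(1-\operatorname{sech}2w\big)\le0 .$$
The latter gives $\sinh^2w(t)\ge\sinh^2w(t'')-a(t'')^2>\sinh^21$. Both conditions therefore hold forever.

So $\psi_t(w(t))\ge\rho/12$ for all $t\ge t''$ outside $E$, and (8) fails for every large $w^0$. This contradiction shows that $\inf_t\|r(t)\|=0$. Since the loss is nonincreasing, $L\to0$. ∎
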